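# Synthetic Data Can Bound the True Error from Both Sides, with the Exact Minimax Width

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hoang Thanh, Nguyen, Tran and Than bound the true error of a trained model from below, using $n$ labeled samples, $g$ synthetic samples and a partition of the data space. Their proof needs a fixed partition, while their method uses the Voronoi partition of the test set. We show that on this partition their bound can tend to 1 while the true error tends to 0. We then prove a computable two-sided bound that holds for both kinds of partition, for every distribution, bounded loss and dissimilarity. Let $v$ bound the mean squared loss difference between a test point and its nearest neighbor. At confidence $1-\delta$, in the regime specified below, the worst-case expected radius of our interval is asymptotically

$$\sqrt{2\ln(1/\delta)\Big(\frac{v\ln(1/v)}{n}+\frac1{4g}\Big)}.$$

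No valid interval based on the same information improves this expression, including its constant, even on the real line.

## 1 Introduction

A labeled test set of size $n$ typically determines the error of a model to accuracy of order $n^{-1/2}$. When labels are expensive, one would like a generator to supply the missing precision.

Hoang Thanh et al. [1] partition the data space and assume that the numbers of synthetic points in the cells are multinomial with the true cell probabilities. They derive a lower confidence bound on the true error, and their method, OSYN, searches for synthetic points that maximize it. They name a computable upper bound as an open problem.

Two further gaps remain. Their confidence penalty is at least of order $n^{-1/2}$, however regular the loss is. Also, OSYN builds its partition from the test set, which the proof does not allow. We therefore ask:

- **(Q1)** *Is there a computable two-sided bound when the test set defines the partition?*
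- **(Q2)** *Can it be much narrower than $n^{-1/2}$ while staying valid for every distribution?*
- **(Q3)** *What is the smallest possible width?*

Our contributions are the following.

- *Theory:* Theorem 1 gives such a bound, with a radius determined by the observed loss differences between neighboring test points. Proposition 2 shows that the earlier bound fails in this setting.
- *Optimality:* Theorem 4 finds the minimax width with its leading constant, and shows that Theorem 1 attains it.
- *Method:* The interval has a closed form. It needs one vector of cell counts, with no data splitting and no search over synthetic points.

## 2 Related Work

**Model Evaluation.** Without auxiliary data, one can use empirical Bernstein bounds [2] or the recent sharper intervals of Ming et al. [3, 4]. Their widths have order $n^{-1/2}$ when the loss has nonvanishing variance. The maximal inequality of [3] is one of our tools.

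**Synthetic Data for Model Evaluation.** Besides [1], the main approach is prediction-powered inference [5], which corrects a predictor of the loss using labeled residuals. It has stratified [6] and adaptive [7] versions, and an asymptotic efficiency theory [8]. Its finite-sample guarantees evaluate a predictor on labels that were not used to fit it. Cross-prediction [9] reuses labels, with an asymptotic guarantee under a stability assumption.

**Nearest Neighbors.** The center of our interval is the *control neighbors* estimator of Leluc, Portier, Segers and Zhuman [10], with cell masses replaced by counts. This is the closest earlier work. Their concentration theorem assumes a Hölder integrand and a density bounded above and below, and its constants depend on these unknowns. To our knowledge, neither a distribution-free empirical Bernstein bound for this estimator nor the minimax width was known.

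Our proof uses several older ideas. Bax, Weng and Tian [11] validate nearest neighbor classifiers by inclusion and exclusion over withheld subsets, averaged over the choice of subsets. Their bound has order $\sqrt{(k+\ln n)/n}$ for $k$ neighbors and does not adapt to variance. Extrapolation by alternating geometric weights goes back to Good and Toulmin [12]. Testing successive blocks on their predecessors is progressive validation [13].

## 3 Model Evaluation with a Data-Dependent Partition

### 3.1 Preliminaries

**Notations:** Let $[n]=\{1,\dots,n\}$, with $n\ge2$. A fixed model $h$ has a measurable loss $\ell(h,z)$, scaled to lie in $[0,1]$. Its true error is $F=\mathbb E_{z\sim P_0}\ell(h,z)$. The test set $S=(s_1,\dots,s_n)$ is i.i.d. from $P_0$, and $\ell_i=\ell(h,s_i)$.

Fix any real measurable dissimilarity $\rho(z,z')$. It need not be a metric. A point $z$ ranks the test points by increasing $\rho(z,s_i)$, with ties broken by index. The Voronoi cell $\mathcal Z_i$ consists of the points that rank $s_i$ first, and $p_i=P_0(\mathcal Z_i)$.

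For $j\in[n-1]$, let $\ell_{i,j}$ be the loss at the $j$-th nearest neighbor of $s_i$ among the other test points. Put $\ell_{i,0}=\ell_i$ and $\ell_{i,n}=0$.

**Problem setting:** A synthetic set $G$ of size $g\ge1$ has $g_i$ points in $\mathcal Z_i$. Given $S$, these counts are multinomial with probabilities $(p^g_1,\dots,p^g_n)$, which may depend on $S$. We call the counts *calibrated* if $p_i^g=p_i$ for all $i$. This is the assumption made in [1].

For a fixed partition with cell masses $p_i$ and conditional errors $a_i$, Theorem 1 of [1] states that, with probability at least $1-\delta_1-\delta_2$,

$$F\ge\Big(\sqrt{F(G,h)-\epsilon_h-B+D}-\sqrt D\Big)^2. \tag{1}$$

Here $F(G,h)$ is the mean synthetic loss. The term $\epsilon_h$ sums, over the set $T_S$ of cells meeting $S$ and with weights $g_i/g$, the mean absolute loss difference between real and synthetic points in the cell. With $\hat a=\max_i a_i$,

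$$B=\Big(\tfrac12\ln(1/\delta_2)\sum_{i\in T_S}(g_i/g)^2\Big)^{1/2},\qquad D=\frac{\hat a\ln(1/\delta_1)}g.$$

The side conditions are $\beta:=2\sum_i p_ia_i^2>0$, $\delta_1>e^{-g\beta/(2\hat a^2)}$ and $F(G,h)\ge\epsilon_h+B$.

### 3.2 Theoretical bounds for the true error

#### 3.2.1 Two-sided bound

Define the observable quantities

$$\bar\ell=\sum_i\frac{g_i}g\ell_i,\qquad U=\sum_i\frac{g_i}g(\ell_i-\bar\ell)^2,\qquad \hat F=\bar\ell+\frac1n\sum_i(\ell_i-\ell_{i,1}),$$

$$V_j=\frac1n\sum_i(\ell_{i,j}-\ell_{i,j-1})^2,\qquad W(q)=\sum_{j=1}^n\Big(\frac q{1-q}\Big)^{j-1}V_j .$$

**Theorem 1.** *Fix $\delta\in(0,1)$ and a grid $\frac13\ge q_1>\dots>q_J>q_{J+1}=0$. Put $L=\ln(2/\delta)$, $L_J=L+\sqrt{2(J+1)L}+J+1$, and*

$$\hat\sigma^2=\Big(\sum_{a=1}^J\frac{q_a-q_{a+1}}{W(q_a)}\Big)^{-1},\qquad b=\sum_i(p_i^g-p_i)\ell_i,$$

*with $\hat\sigma=0$ if $W\equiv0$. For every $P_0$, with probability at least $1-\delta$,*

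$$|\hat F-b-F|\le R:=\sqrt{2L_J\Big(\frac{\hat\sigma^2}n+\frac Ug\Big)}+\frac{2L_J}{nq_J}+\frac{L_J}g+\frac1n. \tag{2}$$

*For calibrated counts, $b=0$, so $[\hat F-R,\hat F+R]$ is a confidence interval for $F$.*

All proofs are in Appendix A. The theorem has several consequences.

- *Both endpoints are computable.* For calibrated counts there are no side conditions, and no unknown quantity such as $\hat a$ or $\beta$ appears.
- *Fixed partitions are included.* Let $\rho$ be 0 within a cell and 1 across cells. Voronoi cells are then unions of the fixed cells, and the merged counts remain multinomial.
- *The test-set term is never worse than order $n^{-1/2}$.* The one-point grid $q_1=1/3$ always gives $\hat\sigma^2\le6$. In contrast, $B\ge\sqrt{\ln(1/\delta_2)/(2|T_S|)}$ whenever $G$ lies in the cells meeting $S$.
- *No search is needed.* With one test point per cell, $F(G,h)-\epsilon_h\le\bar\ell$, with equality when $G$ consists of copies of the centers. So $\bar\ell$ is the maximum of the objective of OSYN.
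- *Generator error enters through one number.* We have $|b|\le\frac12\sum_i|p_i^g-p_i|$. Any known bound on this distance can be added to $R$.

The second term of $\hat F$ offsets the dependence between the mass of a cell and the loss at its center. Bound (1) has no such term, and it can fail completely.

**Proposition 2.** *Fix $\delta_1,\delta_2\in(0,1)$ and let $g\ge n$. There are distributions on Euclidean spaces and binary losses, with $F=n^{-1/3}$, for which the following holds. Use the Voronoi partition of $S$ and calibrated counts, and let $G$ contain $g_i$ copies of $s_i$. Then the side conditions of (1) hold with probability tending to 1, and its right side tends to 1 in probability.*

When the loss is regular, (2) becomes narrower without being told the regularity.

**Corollary 3.** *Let the data space have diameter at most 1 in a normed space of dimension $d\ge2$, and let $\rho$ be the norm distance. Suppose $|\ell(h,z)-\ell(h,z')|\le M\rho(z,z')^\alpha$ with $0<\alpha\le1$. For the one-point grid $q_1=1/3$ and every test set,*

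$$\hat\sigma^2\le432M^2n^{-2\alpha/d}+6\cdot2^{-n}.$$

For fixed $\delta$ and large $g$, the radius is thus $O(n^{-1/2-\alpha/d})$. Theorem 2 of [10] has an additional factor $(\ln n)^{1+\alpha/d}$ and needs density bounds.

#### 3.2.2 Asymptotic case

We measure the difficulty of a problem by its *sensitivity*

$$v_n(P_0)=\mathbb EV_1=\mathbb E(\ell_1-\ell_{1,1})^2 .$$

Let $v,\delta,g$ depend on $n$. Put $\eta=\ln(1/v)$, and suppose that as $n\to\infty$,

$$v\to0,\qquad\delta\to0,\qquad\frac gn\to\infty,\qquad\frac{\eta L}{nv}\to0. \tag{3}$$

These limits may be approached arbitrarily slowly. Define

$$\psi=\sqrt{2L\Big(\frac{v\eta}n+\frac1{4g}\Big)}.$$

The *$\varepsilon$-grid from $q^+$ to $q^-$* is $q_a=q^+(1+\varepsilon)^{1-a}$, stopped at the first $q_J\le q^-$.

**Theorem 4.** *Assume (3) and calibrated counts.*

*(a) Fix $\varepsilon\in(0,1)$ and use the $\varepsilon$-grid from $1/(\varepsilon\eta)$ to $\varepsilon/\eta$. For every data space, loss and dissimilarity,*

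$$\limsup_{n\to\infty}\ \sup_{v_n(P_0)\le v}\frac{\mathbb ER}\psi\le\frac1{1-\varepsilon}.$$

*If $L/\ln\ln n\to\infty$ and $L\le\sqrt n$, the same holds for the $\varepsilon$-grid from $1/3$ to $\varepsilon/\ln n$, which does not depend on $v$.*

*(b) Let $z=(x,y)\in\mathbb R\times\{0,1\}$, $\rho(z,z')=|x-x'|$, $h\equiv0$, and let $\ell$ be the zero-one loss. Let $I$ be any possibly randomized interval computed from $S$ and $g$ further independent unlabeled inputs from $P_0$. If $I$ has coverage at least $1-\delta$ for every $P_0$, then*

$$\liminf_{n\to\infty}\ \sup_{v_n(P_0)\le v}\frac{\mathbb E|I|}{2\psi}\ge1.$$

The unlabeled inputs in (b) determine calibrated counts. Since $\varepsilon$ is arbitrary, the minimax expected length is $(2+o(1))\psi$.

- *The price of learning the loss from the test set is exactly $\ln(1/v)$.* A fixed predictor of the loss, with known mean and mean squared error $v$, gives radius about $\sqrt{2Lv/n}$ by Bernstein's inequality. When $v$ is the error of the nearest neighbor predictor, the variance is multiplied by $\ln(1/v)$, and no method avoids this in the worst case.
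- *The gain over (1) can be polynomial.* For $v=n^{-1/2}$, $\delta=1/n$ and $g=n^2$, we get $\psi\sim n^{-3/4}\ln n$. At this confidence, $B\ge\sqrt{\ln n/(2n)}$.
- *The useful number of synthetic points is explicit.* The two terms of $\psi$ balance at $g=n/(4v\eta)$.

## 4 Method for Bounding the True Error

**Algorithm 1.** *Input:* model $h$, test set $S$, generator, $g$, $\delta$, and a grid chosen before seeing the data.

1. Compute the losses $\ell_i$ and rank the neighbors of each test point.
2. Draw $g$ synthetic points independently, and count how many fall in each Voronoi cell.
3. Compute $\hat F$, $U$, $W(q_1),\dots,W(q_J)$ and $R$.

*Output:* $[\hat F-R,\hat F+R]\cap[0,1]$.

The grid affects the width but never the validity.

**Computational complexity.** A direct implementation uses $n$ model evaluations, $O(n^2+gn)$ evaluations of $\rho$, and $O(n^2\ln n+gn+nJ)$ further operations. The model is never run on synthetic points. With $r=q/(1-q)$, the terms $j>m$ of $W(q)$ sum to at most $2r^m$. Substituting this bound only increases $R$, so $O(\ln n)$ neighbors per point suffice.

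## 5 Conclusion

The true error admits a computable two-sided bound on the Voronoi partition of the test set, and this bound has the smallest possible worst-case width in regime (3).

Several limitations remain. Like (1), the interval needs an i.i.d. test set, so it does not cover the deliberately biased test sets in the experiments of [1]. It also needs calibrated counts or a bound on $b$. We report no experiments, and the lower-order terms of (2) can exceed $B$ at a few hundred labels. Finally, Theorem 4(b) concerns generators that inform us about the input distribution. Synthetic labels carrying further information may permit shorter intervals.

## Appendix A. Proofs for Main Results

We use two elementary facts:

$$\ln(1+x)\ge x-\frac{x^2}{2(1-a)}\qquad(x\ge-a,\ 0\le a<1), \tag{4}$$

$$\inf_{0<\lambda<1/c}\Big\{\frac x\lambda+\frac{\lambda y}{2(1-c\lambda)}\Big\}=\sqrt{2xy}+cx\qquad(x,y,c\ge0). \tag{5}$$

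The first follows from $x-\ln(1+x)=\int_0^x\frac{t}{1+t}\,dt$. For the second, substitute $1/\lambda=c+t$.

The first lemma recovers the nearest neighbor predictor, on average, from a random subsample. For $0<q\le1/3$, put $r=q/(1-q)\le1/2$. For $A\subseteq[n]$, let $\ell_{A,m}(z)$ be the loss at the $m$-th nearest neighbor of $z$ among $S_A=(s_i)_{i\in A}$. Define

$$H_{A,q}(z)=(1+r)\sum_{m=1}^{|A|}(-r)^{m-1}\ell_{A,m}(z).$$

This function depends on the sample only through $S_A$. Summing the positive and negative coefficients separately gives $-\frac r{1-r}\le H_{A,q}\le\frac1{1-r}$. Hence

$$|\ell(h,z)-H_{A,q}(z)|\le2. \tag{6}$$

**Lemma 5.** *Fix $S$, $z$ and $i$. Let $u_1,\dots,u_{n-1}$ be the losses of the test points other than $s_i$, in the order in which $z$ ranks them. Put $u_0=\ell(h,z)$ and $u_n=0$. Let $A$ retain each index of $[n]\setminus\{i\}$ independently with probability $1-q$. Then*

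$$\mathbb E_AH_{A,q}(z)=u_1,\qquad\mathbb E_A\big(u_0-H_{A,q}(z)\big)^2=\sum_{j=1}^nr^{j-1}(u_j-u_{j-1})^2.$$

*Proof.* Let $\xi_j=-r$ if the $j$-th ranked point is retained, and $\xi_j=1$ otherwise. These variables are independent, with mean 0 and second moment $r$. The products $\Pi_j=\xi_1\cdots\xi_j$, with $\Pi_0=1$, are therefore orthogonal, and $\mathbb E\Pi_j^2=r^j$.

The difference $\Pi_{j-1}-\Pi_j$ is zero if the $j$-th point is dropped. It equals $(1+r)(-r)^{m-1}$ if that point is the $m$-th one retained. Summation by parts gives

$$H_{A,q}(z)-u_0=\sum_{j=1}^{n-1}(\Pi_{j-1}-\Pi_j)u_j-u_0=\sum_{j=1}^n\Pi_{j-1}(u_j-u_{j-1}).$$

Both claims follow from orthogonality. ∎

The tail bound behind the next lemma is due to Ming et al. [3, Theorem 3.3]. We include a proof of the case we need.

**Lemma 6.** *Let $Y_1,\dots,Y_m$ be i.i.d., bounded and nonnegative, with mean $\mu$. Put*

$$\Lambda=\max_{0\le t\le1}\sum_i\ln(1-t+tY_i/\mu),$$

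*with $\Lambda=0$ if $\mu=0$ or $m=0$. Then $\Lambda\ge0$, and $\mathbb Ee^{\theta\Lambda}\le(1-\theta)^{-1}$ for $0<\theta<1$. Almost surely, for all $c\ge0$ simultaneously,*

$$\sum_i(Y_i-\mu)\le\Big(2\Lambda\sum_i(Y_i-c)^2\Big)^{1/2}+c\Lambda.$$

*Proof.* Assume $\mu>0$ and $m\ge1$. Put $X_i=Y_i/\mu-1$ and $M(t)=\prod_i(1+tX_i)$. For $x>1$, let $\tau$ be the first $t\in[0,1]$ with $M(t)\ge x$, or 1 if there is none. Then

$$M(\tau)=1+\int_0^1\sum_iX_i\prod_{j\ne i}(1+tX_j)\,\mathbf 1\{\max_{[0,t]}M<x\}\,dt.$$

Given the other variables, the product is a nonnegative constant and the indicator is nonincreasing in $X_i$. Since $\mathbb EX_i=0$, each summand has nonpositive expectation. Thus $\mathbb EM(\tau)\le1$ and $\Pr(e^\Lambda\ge x)\le1/x$. Integrating this tail gives the moment bound.

For $0<\lambda<1/c$, take $t=\lambda\mu/(1-\lambda c+\lambda\mu)\in[0,1]$. By (4) and $\ln(1+x)\le x$,

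$$\Lambda\ge\sum_i\ln\frac{1+\lambda(Y_i-c)}{1+\lambda(\mu-c)}\ge\lambda\sum_i(Y_i-\mu)-\frac{\lambda^2\sum_i(Y_i-c)^2}{2(1-c\lambda)}.$$

Rearrange and apply (5). ∎

**Proof of Theorem 1.** Fix a sign $\varsigma\in\{-1,1\}$. It suffices to show that $\varsigma(\hat F-b-F)\le R$ with probability at least $1-e^{-L}$.

*Step 1: random blocks.* Let $T_1,\dots,T_n$ be independent uniform variables on $(0,1)$, independent of all data. They serve only in the proof. For $a\in[J]$, put

$$w_a=q_a-q_{a+1},\qquad A_a=\{i:T_i>q_a\},\qquad C_a=\{i:q_{a+1}<T_i\le q_a\}.$$

Define the residual $X_a(z)=\ell(h,z)-H_{A_a,q_a}(z)$ and the sums

$$Z_a=\sum_{i\in C_a}\Big(X_a(s_i)-\int X_a\,dP_0\Big),\qquad Q_a=\sum_{i\in C_a}X_a(s_i)^2 .$$

Given $T$ and $S_{A_a}$, the variables $2+\varsigma X_a(s_i)$, $i\in C_a$, are i.i.d. They are bounded and nonnegative by (6). Lemma 6 with $c=2$ yields $\Lambda_a\ge0$ such that

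$$\varsigma Z_a\le\sqrt{2Q_a\Lambda_a}+2\Lambda_a,\qquad\mathbb E[e^{\theta\Lambda_a}\mid T,S_{A_a}]\le(1-\theta)^{-1}. \tag{7}$$

*Step 2: the counts.* Given $S$, the counts are distributed as the tallies of $g$ i.i.d. indices with law $p^g$. If $\varsigma=1$, apply Lemma 6 to the losses at these indices, with $c=\bar\ell$. If $\varsigma=-1$, apply it to one minus these losses, with $c=1-\bar\ell$. We obtain $\Lambda_0$, a function of $S$ and the counts, such that $\Delta_0=\bar\ell-\sum_ip_i^g\ell_i$ satisfies

$$\varsigma\Delta_0\le\sqrt{2U\Lambda_0/g}+\Lambda_0/g,\qquad\mathbb E[e^{\theta\Lambda_0}\mid T,S]\le(1-\theta)^{-1}. \tag{8}$$

*Step 3: one tail bound for all blocks.* The variables $\Lambda_1,\dots,\Lambda_{a-1}$ are determined by $T$ and $S_{A_a}$. Integrating out $\Lambda_0,\Lambda_J,\dots,\Lambda_1$ in this order gives

$$\mathbb E\exp\Big(\theta\sum_{a=0}^J\Lambda_a\Big)\le(1-\theta)^{-(J+1)}.$$

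Let $\mathbb E_T$ average over $T$ with the data fixed. Put $\bar\Lambda_a=\mathbb E_T\Lambda_a$ and $\bar\Lambda=\Lambda_0+\sum_{a=1}^J\bar\Lambda_a$. By Jensen's inequality, $\mathbb Ee^{\theta\bar\Lambda}$ obeys the same bound. Markov's inequality and (4) give

$$\Pr\Big(\bar\Lambda>J+1+\frac L\theta+\frac{(J+1)\theta}{2(1-\theta)}\Big)\le e^{-L}.$$

Optimizing $\theta$ by (5) gives $\Pr(\bar\Lambda>L_J)\le e^{-L}$.

*Step 4: averaging over the blocks.* Let $f_{-i}(z)$ be the loss at the nearest neighbor of $z$ among the test points other than $s_i$. Put

$$\Delta=\frac1n\sum_i\Big(\ell_i-\ell_{i,1}+\int f_{-i}\,dP_0\Big)-F.$$

The event $i\in C_a$ has probability $w_a$. Conditionally on it, $A_a$ retains each other index independently with probability $1-q_a$. Apply Lemma 5 at $z=s_i$ and under the integral. This gives the exact identities

$$\mathbb E_TZ_a=nw_a\Delta,\qquad\mathbb E_TQ_a=nw_aW(q_a).$$

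Average the first inequality of (7) over $T$ and use Cauchy–Schwarz. Almost surely, for every $a\in[J]$,

$$\varsigma\Delta\le\sqrt{\frac{2W(q_a)\bar\Lambda_a}{nw_a}}+\frac{2\bar\Lambda_a}{nw_a}. \tag{9}$$

*Step 5: combining.* Since (9) holds almost surely, we may average it with data-dependent weights. Take $\pi_a=\hat\sigma^2w_a/W(q_a)$, or put all weight on $a=J$ if $W\equiv0$. Because $W$ is nondecreasing and $\hat\sigma^2\le W(q_J)/q_J$,

$$\sum_a\pi_a=1,\qquad\sum_a\frac{\pi_a^2W(q_a)}{w_a}=\hat\sigma^2,\qquad\frac{\pi_a}{w_a}\le\frac1{q_J}.$$

Adding (8) and applying Cauchy–Schwarz again,

$$\varsigma(\Delta+\Delta_0)\le\sqrt{2\bar\Lambda\Big(\frac{\hat\sigma^2}n+\frac Ug\Big)}+\frac{2\bar\Lambda}{nq_J}+\frac{\bar\Lambda}g.$$

Finally, $f_{-i}=\ell_k$ on $\mathcal Z_k$ for $k\ne i$. Hence $|\int f_{-i}\,dP_0-\sum_kp_k\ell_k|\le p_i$. Averaging over $i$ shows that $\hat F-b-F$ differs from $\Delta+\Delta_0$ by at most $1/n$. Step 3 completes the proof. ∎

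**Proof of Proposition 2.** Let $m=\lceil n^{1/3}\rceil$ and $z=(3k,\xi e_j)\in\mathbb R\times\mathbb R^{n^3}$, where $e_j$ is a standard basis vector. Choose $k,j,\xi$ independently. The group $k$ is uniform on $[m]$, and $j$ is uniform on $[n^3]$. Let $\xi=1/2$ with probability $n^{-1/3}$, and $\xi=1$ otherwise. The loss is $\mathbf 1\{\xi=1/2\}$, so $F=n^{-1/3}$.

With probability at least $1-1/n-me^{-n^{2/3}/m}$, the sampled values of $j$ are distinct and every group contains a test point of loss 1. Work on this event. Distances are at most $\sqrt2$ within groups and at least 3 across groups. Hence $p_i\le1/m$ for all $i$.

A point with an unsampled $j$ has squared distance $\xi^2+\xi_i^2$ to each test point $s_i$ of its group. Its nearest test point therefore has loss 1. This gives $\sum_ip_i\ell_i\ge1-n^{-2}$, so $F(G,h)=\bar\ell\to1$ in probability.

Also $\epsilon_h=0$ and $D\to0$. Since $\mathbb E[\sum_i(g_i/g)^2\mid S]\le1/m+1/g$, we have $B\to0$ in probability. Finally, $\beta\ge2F^2$ and $\hat a\le1$ give $g\beta/\hat a^2\to\infty$. Both claims follow. ∎

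**Proof of Corollary 3.** Fix $j\le n-1$, and let $t_i\le1$ be the distance from $s_i$ to its $j$-th neighbor. No point lies in $j+1$ of the open balls with centers $s_i$ and radii $t_i/2$. Otherwise, the center $s_i$ of the largest such ball would have $j$ other test points at distance less than $t_i$.

All these balls lie in one ball of radius $3/2$. Comparing volumes gives $\sum_it_i^d\le3^dj$. Since $2\alpha\le d$, Jensen's inequality yields

$$V_j\le\frac{M^2}n\sum_i(2t_i)^{2\alpha}\le36M^2(j/n)^{2\alpha/d}\le36M^2j\,n^{-2\alpha/d}.$$

Now use $\hat\sigma^2=3\sum_j2^{1-j}V_j$, $\sum_{j\ge1}j2^{1-j}=4$ and $V_n\le1$. ∎

For Theorem 4, we control all the $V_j$ through the first one.

**Lemma 7.** *If $v_n(P_0)\le v<1$ and $0<q\le1/3$, then, with $r=q/(1-q)$ and $\eta=\ln(1/v)$,*

$$\mathbb EW(q)\le\frac{1+\sqrt r}{1-\sqrt r}\;v\,e^{r\eta+\eta^2/n}.$$

*Proof.* Put $N=n-1$, $m_j=\mathbb E(\ell_{1,j}-\ell_1)^2$ and $\Sigma=\sum_{j=1}^nr^{j-1}m_j$. Write each increment as $(\ell_{1,j}-\ell_1)-(\ell_{1,j-1}-\ell_1)$. Minkowski's inequality gives $\mathbb EW(q)\le(1+\sqrt r)^2\Sigma$.

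By exchangeability, breaking ties at random does not change the law of the ranked losses. Given $s_1$, apply the randomized probability integral transform to $\rho(s_1,s_i)$ for $i\ge2$. This produces i.i.d. pairs $(t_i,\ell_i)$, with $t_i$ uniform on $(0,1)$, and the neighbors are ranked by $t_i$.

Let $\gamma(t)=\mathbb E[(\ell_2-\ell_1)^2\mid t_2=t]\in[0,1]$. The density of uniform order statistics gives, for $j\le N$,

$$m_j=\int_0^1\gamma(t)\,N\binom{N-1}{j-1}t^{j-1}(1-t)^{N-j}dt.$$

Since $m_n\le1$, we obtain

$$\Sigma\le r^N+\int\gamma\varphi\,d\nu,\qquad d\nu=N(1-t)^{N-1}dt,\qquad\varphi(t)=\Big(1+\frac{rt}{1-t}\Big)^{N-1}.$$

Choose $t_0$ with $(1-t_0)^N=v$. Then $\int\gamma\,d\nu=m_1\le\nu((t_0,1))$. As $\varphi$ is nondecreasing,

$$\int(\gamma-\mathbf 1_{t>t_0})\varphi\,d\nu\le\varphi(t_0)\int(\gamma-\mathbf 1_{t>t_0})\,d\nu\le0.$$

Therefore

$$\Sigma\le r^N+\frac{(1-(1-r)t_0)^N-r^N}{1-r}\le\frac{e^{-(1-r)Nt_0}}{1-r}.$$

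To finish, note that $Nt_0=N(1-e^{-\eta/N})\ge\eta-\eta^2/(2N)\ge\eta-\eta^2/n$. ∎

**Proof of Theorem 4(a).** By (3), $\eta\to\infty$ and eventually $\eta\le\ln n$. For either grid, let $\mathcal A$ be the set of $a\in[J]$ with $q_a\le1/(\varepsilon\eta)$. Lemma 7 gives, uniformly over $a\in\mathcal A$ and over the class,

$$\mathbb EW(q_a)\le(1+o(1))\,ve^{q_a\eta}.$$

The quantity $\hat\sigma^2$ is the minimum of $\sum_a\pi_a^2W(q_a)/w_a$ over probability vectors $\pi$. Taking $\pi_a$ proportional to $w_ae^{-q_a\eta}$ on $\mathcal A$, and zero elsewhere, gives

$$\mathbb E\hat\sigma^2\le(1+o(1))\,v\Big(\sum_{a\in\mathcal A}w_ae^{-q_a\eta}\Big)^{-1}.$$

For large $n$, the largest $q_a$ with $a\in\mathcal A$ is at least $q^*=1/((1+\varepsilon)\varepsilon\eta)$. Also, $q_a\le(1+\varepsilon)q+\varepsilon/\eta$ whenever $q\in(q_{a+1},q_a]$. Hence

$$\sum_{a\in\mathcal A}w_ae^{-q_a\eta}\ge\int_0^{q^*}e^{-(1+\varepsilon)q\eta-\varepsilon}dq=\frac{e^{-\varepsilon}(1-e^{-1/\varepsilon})}{(1+\varepsilon)\eta}\ge\frac{(1-\varepsilon)^2}\eta,$$

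where we used $e^{-1/\varepsilon}\le\varepsilon^2$.

The first grid has $J=O(1)$ and the second has $J=O(\ln\ln n)$. In both cases $L_J\sim L$. By Jensen's inequality and $U\le1/4$, the first term of $R$ has expectation at most $(1+o(1))\psi/(1-\varepsilon)$.

The terms $L_J/g$ and $1/n$ are $o(\psi)$ by (3). For the first grid, the remaining term is $O(L\eta/n)=o(\psi)$. For the second grid it is $O(L\ln n/n)$, and its squared ratio to $\psi$ is $O(L\ln^2n/(nv\eta))$. This is $O(L\eta/(nv))$ when $v\le n^{-1/4}$, and $O(n^{-1/4}\ln^2n)$ otherwise. Both tend to zero. ∎

**Proof of Theorem 4(b).** Fix $\varepsilon\in(0,1/5]$. Implicit constants may depend on $\varepsilon$.

*Step 1: the distributions.* Put

$$\lambda=\ln\frac{\varepsilon^2}{(1-\varepsilon)v}\sim\eta,\qquad K=\lfloor\varepsilon n/\lambda\rfloor.$$

For $\omega\in\{0,1\}^K$ and $|\theta|<1/2$, let $P_{\omega,\theta}$ have the following atoms, where $k\in[K]$.

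| Input | Label | Mass |
|---|---|---|
| $0$ | $1$ | $(1-\varepsilon)(\frac12+\theta)$ |
| $3k$ | $\omega_k$ | $\varepsilon/K$ |
| $3k+1$ | $0$ | $(1-\varepsilon)(\frac12-\theta)/K$ |

Its true error is $F_{\omega,\theta}=(1-\varepsilon)(\frac12+\theta)+\frac\varepsilon K\sum_k\omega_k$. Since $\lambda^2/n\to0$,

$$(1-\varepsilon/K)^{n}\sim(1-\varepsilon/K)^{n-1}\sim e^{-\lambda}=(1-\varepsilon)v/\varepsilon^2. \tag{10}$$

Let $\mathbb P_\theta$ be the joint law under which the $\omega_k$ are i.i.d. Bernoulli$(\varepsilon)$ and the data come from $P_{\omega,\theta}$. We count any randomness used by $I$ as part of the data.

At $\theta=0$, each atom in the first or third row has mass at least $2\varepsilon/K$. It is missed by $n-1$ draws with probability $O(v^2)$. A test point at $3k$ has a neighbor with its own label if $3k$ is sampled again. Otherwise its neighbor has label 0, provided $3k+1$ is sampled. Thus

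$$v_n(P_{\omega,0})\le\frac\varepsilon K\sum_k\omega_k\,(1-\varepsilon/K)^{n-1}+O(v^2).$$

By (10) and the law of large numbers,

$$\mathbb P_0\big(v_n(P_{\omega,0})\le v\big)\to1. \tag{11}$$

Call $k$ *unseen* if the input $3k$ does not occur in $S$, and let $N_0$ be the number of unseen $k$. These events are pairwise negatively correlated, so $\operatorname{Var}N_0\le\mathbb EN_0$. By (3) and (10), $\mathbb EN_0\to\infty$. Hence

$$N_0=(1+o_P(1))Ke^{-\lambda}=(1+o_P(1))\frac{(1-\varepsilon)nv}{\varepsilon\eta}. \tag{12}$$

*Step 2: a change of measure.* Fix a sign $\varsigma$ and put

$$\tau^2=\frac{v\eta}n+\frac1{4g},\qquad\kappa=\varsigma(1-\varepsilon)\frac{\sqrt{2L}}\tau,\qquad\theta=\frac\kappa{4g},\qquad\zeta=\frac{\kappa\eta}n.$$

Then $\theta^2\le L/(2g)\to0$ and $\zeta^2\le2L\eta/(nv)\to0$.

Define a joint law $\mathbb Q$ as follows. Draw all $n+g$ inputs as under $\mathbb P_0$. Then draw the $\omega_k$ independently, with mean $\varepsilon(1+\zeta)$ for unseen $k$ and mean $\varepsilon$ for the others. Label $S$ accordingly. Unseen labels are never observed, so *the data have the same law under $\mathbb Q$ as under $\mathbb P_0$.*

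Under $\mathbb Q$, the log-likelihood ratio $\Xi=\ln(d\mathbb Q/d\mathbb P_\theta)$ has two parts.

- The inputs contribute $n+g$ i.i.d. terms. Each has mean $-\frac{1-\varepsilon}2\ln(1-4\theta^2)\le(2+o(1))\theta^2$ and variance $O(\theta^2)$.
- Given the inputs, the unseen labels contribute $N_0$ i.i.d. terms. Each has mean $(1+o(1))\frac{\varepsilon\zeta^2}{2(1-\varepsilon)}$ and variance $O(\zeta^2)$.

By (12) and Chebyshev's inequality, both parts are within $O_P(\sqrt L)$ of their respective means. Since $L\to\infty$ and $n+g\sim g$,

$$\Xi\le2g\theta^2+\frac{nv\zeta^2}{2\eta}+o_P(L)=\frac{\kappa^2\tau^2}2+o_P(L)=(1-\varepsilon)^2L+o_P(L).$$

Coverage gives $\mathbb P_\theta(F_{\omega,\theta}\notin I)\le\delta=2e^{-L}$. Therefore

$$\mathbb Q(F_{\omega,\theta}\notin I)\le2e^{-\varepsilon L}+\mathbb Q\big(\Xi>(1-\varepsilon)L\big)\to0. \tag{13}$$

*Step 3: the length.* The following function of the data does not depend on $\varsigma$:

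$$\bar F=\frac{1-\varepsilon}2+\frac\varepsilon K\Big(\sum_{k\text{ seen}}\omega_k+\varepsilon N_0\Big).$$

We have

$$F_{\omega,\theta}-\bar F=(1-\varepsilon)\theta+\frac\varepsilon K\sum_{k\text{ unseen}}(\omega_k-\varepsilon).$$

Under $\mathbb Q$ and given the data, the last term has mean $\varepsilon^2\zeta N_0/K=(1+o_P(1))(1-\varepsilon)v\zeta$. Its variance is at most $N_0/K^2=O_P(v\eta/n)=o_P(\psi^2)$. Since $\theta+v\zeta=\kappa\tau^2=\varsigma(1-\varepsilon)\psi$,

$$F_{\omega,\theta}-\bar F=\varsigma(1-\varepsilon)^2\psi+o_P(\psi).$$

By (13), with $\mathbb Q$-probability tending to 1, $I$ contains a point $u$ with $\varsigma(u-\bar F)\ge(1-\varepsilon)^3\psi$. This event depends only on the data, so it has the same probability under $\mathbb P_0$.

Apply this with both signs and combine it with (11):

$$\mathbb P_0\big(|I|\ge2(1-\varepsilon)^3\psi\ \text{ and }\ v_n(P_{\omega,0})\le v\big)\to1.$$

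Hence some $P_{\omega,0}$ with sensitivity at most $v$ has $\mathbb E|I|\ge(2-o(1))(1-\varepsilon)^3\psi$. Letting $\varepsilon\to0$ completes the proof. ∎
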